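# Three Minimal Value Domains for Monotone Proofs of Almost-Sure Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking function proves termination through a one-step condition on values in an ordered set. We determine which ordered sets support a complete method of this kind for almost-sure termination of discrete probabilistic transition systems. The condition must be fixed in advance and monotone in the values, and is otherwise arbitrary. We prove that a poset carries such a sound and complete rule if and only if it contains an *infinite antichain*, *Rado's order*, or a well-ordered chain whose length is the *dominating number* $\mathfrak d$. Necessity already holds for countable, not necessarily computable, systems with fair coins. The rules we construct are complete even for stochastic games with finite demonic branching. It follows that no sound monotone rule on the real line is complete, that the least ordinal carrying a complete one is $\mathfrak d$, and that whether the countable ordinals suffice is independent of ZFC. We also show that a corecursive ranking domain that certifies all geometric loops must contain an infinite antichain.

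## I. Introduction

### A. Backgrounds

*1) Ranking Functions and Supermartingales:* Floyd's method [2] proves termination by labeling states with values that decrease along transitions. One condition and one value domain serve all systems: the natural numbers under finite branching, and the countable ordinals under countable branching [3].

For probabilistic systems the basic liveness property is *almost-sure termination*. Its standard certificate is a *ranking supermartingale* [4], a nonnegative real function with
$$b(x)\;\ge\;1+\textstyle\sum_{x'}\mathrm{Prob}(x\to x')\,b(x').$$
Such a function bounds the expected running time, so the method fails on the symmetric random walk.

Completeness can be recovered by letting the user choose the one-step condition as well as the function. The rule of McIver, Morgan, Kaminski and Katoen [5] takes two antitone functions as parameters. Majumdar and Sathiyanarayana [6] proved it complete for programs with bounded nondeterminism. They also gave a complete rule of their own, in which bounds are chosen separately for each sublevel set of a supermartingale. See [7] for certificates for $\omega$-regular properties. These results do not say whether one fixed condition, perhaps highly nonlinear, could serve all systems as Floyd's does.

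*2) Ranking Domains:* Urabe, Hara and Hasuo [1] made ranking methods themselves objects of study. Their *ranking domain* is an ordered set of values with a monotone one-step operation, fixed before any system is given. Soundness follows when the operation is a corecursive algebra.

Their probabilistic instances show a trade-off. The instance whose values are distributions over $\mathbb N\cup\{\infty\}$ is complete, while the real-valued instances lose probability. Ordinary supermartingales satisfy every axiom except corecursiveness, and are incomplete too. This raises the question we answer: *which value domains admit a complete method at all?*

### B. Contributions

*1) A Classification:* We keep two features of the axioms of [1], locality and monotonicity, and call the result a *ranking rule* (Def. III.1). Soundness may hold for any reason, and no continuity or definability is assumed.

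Our main result (Thm. III.5) is that a poset carries a sound ranking rule complete for almost-sure termination of discrete systems exactly when it contains one of the following:

- an infinite antichain;
- Rado's order, a countable well-quasi-order;
- the ordinal $\mathfrak d$, the least size of a dominating family of functions $\mathbb N\to\mathbb N$.

None of the three embeds in another, so none can be dropped.

*2) Consequences:* No sound ranking rule on $\mathbb R$, on a finite lexicographic power of $\mathbb R$, or on a countable better-quasi-order is complete. There is, however, a probabilistic form of Floyd's theorem. One ordinal-valued function, subject to one fixed monotone condition, suffices for every stochastic game with finite demonic branching. The least ordinal that works is $\mathfrak d$. Hence ZFC, if consistent, does not decide whether countable ordinals suffice.

We also show that the trade-off in [1] is unavoidable (Thm. V.1). Certifying all geometric loops with a corecursive domain, or certifying exact probabilities, forces an infinite antichain. So does completeness for countable demonic choice or for almost-sure parity conditions.

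*3) Scope:* Two assumptions matter for the negative results. The first is monotonicity. A rule that is not monotone for the usual order on its values is still a rule on an antichain, and there our theorem gives no obstruction. The second is that completeness ranges over all systems. Our counterexamples arise from one program reading an arbitrary input stream, and for any fixed countable collection of countable systems a rule on $\mathbb N$ suffices (Rem. IV.6).

### C. Organization of this Paper

§II fixes definitions and discusses related work. §III states the classification and proves necessity. §IV constructs the three complete rules. §V treats the settings that force an antichain, and §VI concludes. Auxiliary proofs are in the appendix.

## II. Preliminaries

We write $\mathcal DX$ for the set of discrete probability distributions on $X$, $\delta_x$ for a Dirac distribution, $f_*\mu$ for an image distribution, and $\mu(f)$ for an expectation. The set $X_\checkmark=X+\{\checkmark\}$ has an extra element for termination. A map $X\to Y$ is extended to $X_\checkmark\to Y_\checkmark$ by $\checkmark\mapsto\checkmark$.

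### A. Probabilistic Transition Systems and Stochastic Games

**Definition II.1 (PTS, game).** A *probabilistic transition system* (PTS) is a map $\tau:X\to\mathcal D(X_\checkmark)$. A state is *almost-surely terminating* (AST) if the run from it reaches $\checkmark$ with probability 1. A PTS is *fair-coin* if $X$ is countable and every $\tau(x)$ has the form $\frac12\delta_y+\frac12\delta_z$.

A *game* assigns to each $x\in X$ a nonempty set $c(x)$ of finite nonempty subsets of $\mathcal D(X_\checkmark)$. At $x$, the player max picks $A\in c(x)$, the player min picks $\tau\in A$, and the next state is drawn from $\tau$. Strategies are deterministic and may depend on the whole history. A state is AST if max has a strategy that reaches $\checkmark$ with probability 1 against every strategy of min. An *MDP* is a game in which every $c(x)$ is a singleton $\{A(x)\}$.

A PTS is thus a game in which neither player has a choice.

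### B. Ranking Domains

Let $F=\mathcal D(\_)\times\{0,1\}$, where the bit marks accepting states. A PTS becomes an $F$-coalgebra when $\checkmark$ is made accepting and absorbing. Define $\sigma:F[0,1]\to[0,1]$ by $\sigma(\mu,1)=1$ and $\sigma(\mu,0)=\mu(\mathrm{id})$.

**Definition II.2 (ranking domain [1]).** Consider a complete lattice $(R,\sqsubseteq)$, an algebra $r:FR\to R$ and a map $q:R\to[0,1]$ such that:

1. $q\circ r\le\sigma\circ Fq$;
2. for every coalgebra $c$, the map $\Phi_c(b)=r\circ Fb\circ c$ is monotone;
3. $q$ preserves all joins.

We call these data a *pre-domain*. They form a *ranking domain* if $r$ is also *corecursive*, meaning that every $\Phi_c$ has exactly one fixed point.

A *ranking arrow* is a map $b$ with $b\sqsubseteq\Phi_c(b)$. It *certifies* $x$ if $q(b(x))=1$. A pre-domain is *sound* if, for every ranking arrow $b$, the function $q\circ b$ is at most the probability of reaching an accepting state.

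The main theorem of [1] is that ranking domains are sound.

### C. Orders and Cardinals

A poset *contains* another if it has an isomorphic induced subposet. For a poset $P$, we order $P_\checkmark$ by making $\checkmark$ incomparable to everything else.

For $\mu,\nu\in\mathcal D(P_\checkmark)$ we write $\mu\preceq\nu$ if $\mu(U)\le\nu(U)$ for every up-set $U$. This implies $\mu(f)\le\nu(f)$ for bounded monotone $f$. Also, $f\le g$ pointwise implies $f_*\tau\preceq g_*\tau$.

**Definition II.3 ($\mathfrak R$ and $\mathfrak d$).** *Rado's order* $\mathfrak R$ [8] is the set $\{(i,n)\in\mathbb N^2\mid i<n\}$ with
$$(i,n)\le(j,m)\iff(i=j\text{ and }n\le m)\ \text{ or }\ n<j .$$
A family $G\subseteq\mathbb N^{\mathbb N}$ is *dominating* if each $f\in\mathbb N^{\mathbb N}$ is, at all but finitely many arguments, at most some $g\in G$. The least size of such a family is $\mathfrak d$, which we identify with its initial ordinal.

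**Theorem II.4 (classical facts).**

1. (Ramsey) Every finite coloring of the $n$-element subsets of $\mathbb N$ has an infinite homogeneous set.
2. (Dushnik–Miller [9]) A poset of infinite size $\kappa$ has a chain of size $\kappa$ or an infinite antichain.
3. (See [10].) We have $\aleph_1\le\mathrm{cf}(\mathfrak d)\le\mathfrak d\le2^{\aleph_0}$. Martin's axiom implies $\mathfrak d=2^{\aleph_0}$.
4. (Strassen; see [11].) If $\mu\preceq\nu$, then some distribution on $\{(a,a')\mid a\le a'\}$ has marginals $\mu$ and $\nu$.

**Remark II.5 (related work).** Ranking rules are a probabilistic counterpart of Ohlmann's monotone universal graphs [12]. Casares and Ohlmann [13] relate antichains in those graphs to the memory needed in non-stochastic games. Cardinal characteristics were connected with convergence of series by Vojtáš [14].

We borrow three proof ideas. Lem. III.8 adapts the Rado–Laver argument for finding $\mathfrak R$ inside a well-quasi-order (see [15, Thm. 3.3]). The derivative in §III-E follows the style of Kechris's analysis of $\sigma$-bounded sets [16]. The rapidly growing finite sets in Prop. IV.3 go back to Mertens, Samuel-Cahn and Zamir [17] and are also used in [6].

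## III. Ranking Rules and Their Value Domains

### A. Ranking Rules

From now on, smaller values are better, as in Floyd's method.

**Definition III.1 (ranking rule).** A *ranking rule* on a poset $P$ is a relation $\rhd\subseteq P\times\mathcal D(P_\checkmark)$ that is monotone:
$$a'\ge a,\quad a\rhd\mu,\quad \mu\succeq\mu'\qquad\Longrightarrow\qquad a'\rhd\mu'.$$
A *ranking function* for a game is a map $b:I\to P$ on a set $I\subseteq X$ with the following property. For each $x\in I$ there is $A\in c(x)$ such that every $\tau\in A$ is supported in $I_\checkmark$ and satisfies $b(x)\rhd b_*\tau$. We say that $b$ *certifies* the states in $I$.

The rule is *sound* if every certified state of every PTS is AST. It is *complete* for a class of games if every AST state of every game in the class is certified by some ranking function.

**Example III.2.** Count $\checkmark$ as $0$. Ranking supermartingales correspond to the rule $a\ge1+\mu(\mathrm{id})$ on $[0,\infty)$. For fixed positive antitone functions $p$ and $d$, the method of [5] corresponds to the rule on $(0,\infty)$ given by
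$$\mu(\mathrm{id})\le a\quad\text{and}\quad\mu\bigl([0,a-d(a)]\bigr)\ge p(a).$$

**Lemma III.3.** *For a sound rule, every certified state of a game is AST. Max wins by always choosing the set $A$ that witnesses the ranking condition.*

*Proof.* Fix this strategy and any strategy of min. The histories form a PTS, and labeling each history by the value of its last state gives a ranking function. ∎

The next proposition shows that our negative results apply to the framework of [1], with or without corecursiveness. It is proved in Appendix A.

**Proposition III.4.** *Suppose a sound pre-domain $(R,r,q)$ certifies every AST state of every fair-coin PTS. Then $\{a\in R\mid q(a)=1\}$, ordered by $\sqsupseteq$, carries a sound ranking rule that is complete for fair-coin PTSs.*

### B. The Classification

**Theorem III.5 (three minimal domains).** *For any poset $P$ the following are equivalent.*

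- (a) *$P$ carries a sound ranking rule that is complete for fair-coin PTSs.*
- (b) *$P$ carries a sound ranking rule that is complete for all games in the sense of Def. II.1.*
- (c) *$P$ contains an infinite antichain, Rado's order $\mathfrak R$, or the ordinal $\mathfrak d$.*

The implication (b)⇒(a) is trivial. The rest of this section proves (a)⇒(c), and §IV proves (c)⇒(b). Call $P$ *adequate* if it satisfies these conditions.

**Corollary III.6.**

1. *A total order is adequate iff it contains $\mathfrak d$. Hence the least adequate ordinal is $\mathfrak d$, and no finite lexicographic power of $\mathbb R$ is adequate.*
2. *The ordinal $\omega_1$ is adequate iff $\mathfrak d=\aleph_1$. If ZFC is consistent, this is independent of ZFC.*
3. *No countable better-quasi-order is adequate. Examples are $\mathbb N^n$ with the product order, and finite trees under embedding.*
4. *Given fewer than $\mathfrak d$ sound ranking rules on $\mathbb R$, some AST state of a fair-coin PTS is certified by none of them.*

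*Proof.* For 1, the other two orders in (c) are not total. A nondecreasing $\omega_1$-sequence of reals is eventually constant, so by induction the lexicographic power $\mathbb R^n$ does not contain $\omega_1$.

For 2, the equality $\mathfrak d=\aleph_1$ holds under the continuum hypothesis. It fails under Martin's axiom with $2^{\aleph_0}>\aleph_1$.

For 3, a better-quasi-order contains neither an infinite antichain nor $\mathfrak R$ [15].

Item 4 is proved at the end of §III-E. ∎

### C. Test Systems

A *trial of order* $m\ge1$ tosses a fair coin up to $m$ times. It terminates after $m$ heads, and passes control onward at the first tail. A *block of order $m$* consists of $2^m$ such trials in sequence. It terminates with probability $1-(1-2^{-m})^{2^m}>\frac12$.

For a strictly increasing sequence $\mathbf m=(m_0,m_1,\dots)$ of positive integers, the PTS $\mathcal T_{\mathbf m}$ runs blocks of orders $m_0,m_1,\dots$ in turn. It is fair-coin, and its initial state is AST.

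For the rest of §III we fix a sound rule $\rhd$ on $P$. Write $a\to_m a'$ if there are $a_1=a,a_2,\dots,a_m\in P$ with
$$a_i\rhd\tfrac12\delta_{a_{i+1}}+\tfrac12\delta_{a'}\quad(1\le i\le m),\qquad a_{m+1}=\checkmark .$$
We call this a *step* of *weight* $2^{-m}$. A step remains valid if its source is raised or its target is lowered. The weight of a path is the sum of the weights of its steps.

Write $a\Rightarrow_m a'$ if there is a path from $a$ to $a'$ consisting of $2^m$ steps $\to_m$. If the initial state of $\mathcal T_{\mathbf m}$ is certified, then there is an infinite sequence
$$a_0\Rightarrow_{m_0}a_1\Rightarrow_{m_1}a_2\Rightarrow_{m_2}\cdots.\tag{1}$$

**Lemma III.7.** *Every infinite path has infinite weight.*

*Proof.* An infinite path with step weights $p_0,p_1,\dots$ yields a ranking function for the corresponding sequence of trials. By soundness $\prod_n(1-p_n)=0$. Since $p_n\le\frac12$, this gives $\sum_np_n=\infty$. ∎

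The plan is to contradict this lemma. Comparisons between values let us cut out pieces of the paths (1) and splice them into an infinite path of finite weight. Only the three orders in (c) can prevent this.

### D. Compressing Paths with Small Steps

By an *ideal* we mean the downward closure of a nondecreasing sequence in $P$. This includes the principal ideals ${\downarrow}a$.

For ideals, write $E\to_mE'$ if every element of $E'$ is the target of a step $\to_m$ from some element of $E$. Given a path of ideals, every element of the last ideal is reachable from some element of the first by a path of the same weight. A step $a\to_ma'$ gives ${\downarrow}a\to_m{\downarrow}a'$.

The following order-theoretic lemma is proved in Appendix B.

**Lemma III.8.** *Let $G_0,G_1,\dots$ be ideals. Suppose that for all $i<j$ we have $G_i\not\subseteq G_j$ and no element of $G_i$ is an upper bound of $G_j$. Then $P$ contains an infinite antichain or $\mathfrak R$.*

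For $D\subseteq P$ and an ideal $E$, let $\varphi_D(E)\in[0,\infty]$ be the infimum of all $w$ with this property: there is a *single* $a\in D$ from which every element of $E$ is reachable by a nonempty path of weight at most $w$. The function $\varphi_D$ is monotone under inclusion, and
$$E\to_mE'\quad\Longrightarrow\quad\varphi_D(E')\le\varphi_D(E)+2^{-m}.\tag{2}$$

**Lemma III.9 (compression).** *Let $D\subseteq P$ and $0<\theta<\infty$. Suppose that for every $\eta>0$ there is a nonempty path of ideals $F_0\to\dots\to F_j$ such that*

- *$F_0={\downarrow}a$ for some $a\in D$,*
- *every step has weight at most $\eta$, and*
- *$\varphi_D(F_j)\ge\theta$.*

*Then $P$ contains an infinite antichain or $\mathfrak R$. If all ideals on these paths are principal, then $P$ contains an infinite antichain.*

*Proof.* Write $\varphi=\varphi_D$. For $n\ge1$ put $t_n=\theta4^{-n}$, and take a path as above for $\eta=t_n/(2n+2)$. Let $i\ge1$ be least with $\varphi(F_i)\ge t_n$. Since $\varphi(F_i)\le i\eta$, we have $i\ge2n+2$.

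Put $E_{n,s}=F_{i-n+s}$ for $0\le s\le n$. The path $E_{n,0}\to\dots\to E_{n,n}$ has weight less than $t_n/2$. By (2) and the choice of $i$,
$$t_n/2<\varphi(E_{n,s})<2t_n\qquad(0\le s\le n).$$
If $n<n'$ then $2t_{n'}\le t_n/2$. Monotonicity of $\varphi$ therefore gives
$$E_{n,s}\not\subseteq E_{n',s'}\qquad(n<n').\tag{3}$$

Color each quadruple $s<n<s'<n'$ according to whether $E_{n,s}$ contains an upper bound of $E_{n',s'}$. Let $h_0<h_1<\cdots$ be homogeneous.

Suppose the answer is always yes. Put
$$A_j=E_{h_{3j+2},\,h_{3j}},\qquad B_j=E_{h_{3j+2},\,h_{3j+1}}.$$
There is a nonempty path of ideals from $A_j$ to $B_j$ of weight less than $t_{h_{3j+2}}$. Choose $b_j\in B_j$ that bounds $A_{j+1}$. Then $b_{j+1}$ is reachable from an element of $A_{j+1}$, and hence from $b_j$, by a nonempty path of weight less than $t_{h_{3j+5}}$. These paths concatenate to an infinite path of finite weight, contradicting Lem. III.7.

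So the answer is always no. Together with (3), this shows that the ideals $G_j=E_{h_{2j+1},h_{2j}}$ satisfy the hypotheses of Lem. III.8. If they are principal, those hypotheses say that their generators are pairwise incomparable. ∎

### E. Necessity

A *configuration* is a pair $(a,\ell)\in P\times\mathbb N$. There is a *move* from $(a,\ell)$ to $(a',m)$ if $m>\ell$ and $a\Rightarrow_ma'$.

Let $S$ be a set of configurations. The tree $\mathrm{Tr}_S(a,\ell)$ consists of the finite sequences $(n_1,\dots,n_j)$ for which there are consecutive moves from $(a,\ell)$ through configurations $(a_1,n_1),\dots,(a_j,n_j)\in S$. Define the derivative
$$S'=\{(a,\ell)\in S\mid \mathrm{Tr}_S(a,\ell)\text{ has a node with infinitely many children}\}.$$

**Lemma III.10.** *Suppose $P$ contains neither an infinite antichain nor $\mathfrak R$. Then $S=S'$ implies $S=\emptyset$.*

*Proof.* Assume $S=S'\neq\emptyset$. Call an ideal $J$ *fertile* if, for arbitrarily large $m$, there are $a\in J$ and $(a',m)\in S$ with $a\Rightarrow_ma'$.

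*Claim.* For each $(a,\ell)\in S$ there is a possibly empty path of ideals from ${\downarrow}a$ to a fertile ideal, in which every step has weight at most $2^{-\ell}$.

To see this, take a node of $\mathrm{Tr}_S(a,\ell)$ with infinitely many children. For each child, with last entry $m$, choose
$$a=x_{m,0}\to\dots\to x_{m,j}\Rightarrow_m a'_m,\qquad(a'_m,m)\in S .$$
The number $j$ and the weights of the first $j$ steps are determined by the node, and those weights are at most $2^{-\ell}$.

Since $P$ has no infinite antichain, Ramsey's theorem gives an infinite set of $m$ on which each of the sequences $(x_{m,i})_m$, $0\le i\le j$, is nondecreasing or nonincreasing. In both cases its downward closure $E_i$ is an ideal. Then ${\downarrow}a=E_0\to\dots\to E_j$, and $E_j$ is fertile. This proves the claim. In particular, a fertile ideal exists.

Now let $J$ be fertile and $\eta>0$. Choose $m$ with $2^{-m}\le\eta$, together with $a\in J$ and $(a',m)\in S$ such that $a\Rightarrow_ma'$. Append the path that the claim gives for $(a',m)$. The result is a nonempty path of ideals from ${\downarrow}a$ to a fertile ideal, with all steps of weight at most $\eta$. By Lem. III.9 with $D=J$, the values of $\varphi_J$ on fertile ideals cannot have a positive lower bound.

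We can therefore choose fertile ideals $J_0,J_1,\dots$ with $\varphi_{J_n}(J_{n+1})<2^{-n}$. Let $a_n\in J_n$ witness the $n$-th inequality. Then $a_{n+1}\in J_{n+1}$ is reachable from $a_n$ by a nonempty path of weight at most $2^{-n}$. This contradicts Lem. III.7. ∎

**Proposition III.11.** *Suppose $P$ contains neither an infinite antichain nor $\mathfrak R$. Then there are well-founded sets $C_\ell\subseteq P$ for $\ell\in\mathbb N$, and functions $g_{c,\ell}\in\mathbb N^{\mathbb N}$ for $c\in C_\ell$, with the following property. Whenever the initial state of $\mathcal T_{\mathbf m}$ is certified, $\mathbf m$ is pointwise at most some $g_{c,\ell}$.*

*Proof.* Put $S_0=P\times\mathbb N$ and $S_{\alpha+1}=S_\alpha'$, and take intersections at limit ordinals. By Lem. III.10 this sequence reaches $\emptyset$. So each configuration has a *rank* $\rho(a,\ell)$, the unique $\alpha$ with $(a,\ell)\in S_\alpha\setminus S_{\alpha+1}$. The tree $\mathrm{Tr}_S(a,\ell)$ grows with $a$. Hence each $S_\alpha$ is upward closed in $a$, and $\rho$ is monotone in $a$.

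Every poset has a well-founded cofinal subset: well-order it, and keep the elements that lie below no earlier element. Choose such a subset of $\{a\mid\rho(a,\ell)=\alpha\}$ for each $\alpha$, and let $C_\ell$ be their union. Along a descending sequence the rank is eventually constant, so $C_\ell$ is well-founded.

For $c\in C_\ell$ with $\rho(c,\ell)=\alpha$, the tree $\mathrm{Tr}_{S_\alpha}(c,\ell)$ is finitely branching. Let $g_{c,\ell}(j)$ be the largest $(j+1)$-th entry of its nodes, or $0$ if there is none.

Suppose the initial state of $\mathcal T_{\mathbf m}$ is certified. By (1) there is an infinite sequence of moves through $(a_0,0),(a_1,m_0),(a_2,m_1),\dots$. Choose a configuration $(a_i,\ell)$ in it of least rank $\alpha$. All later configurations lie in $S_\alpha$. Choose $c\in C_\ell$ with $c\ge a_i$ and $\rho(c,\ell)=\alpha$. Then $(m_i,m_{i+1},\dots)$ is a branch of $\mathrm{Tr}_{S_\alpha}(c,\ell)$. Hence $m_j\le m_{i+j}\le g_{c,\ell}(j)$ for all $j$. ∎

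*Proof (Thm. III.5, (a)⇒(c)).* Suppose the rule is complete for fair-coin PTSs, and $P$ contains neither an infinite antichain nor $\mathfrak R$. Every function $\mathbb N\to\mathbb N$ lies below some strictly increasing $\mathbf m$, so the functions $g_{c,\ell}$ form a dominating family.

As $\mathfrak d$ has uncountable cofinality, some $C_\ell$ has size at least $\mathfrak d$. By Thm. II.4.2 it has a chain of size $\mathfrak d$. This chain is well-ordered, so it contains the ordinal $\mathfrak d$. ∎

*Proof (Cor. III.6.4).* Well-founded subsets of $\mathbb R$ are countable, so Prop. III.11 gives countably many functions for each rule. In total there are fewer than $\mathfrak d$ functions, and some $\mathbf m$ lies below none of them. ∎

## IV. Three Complete Rules

All three rules come from one rule on a countable poset $Q$.

### A. A Rule with Announced Resolutions

Let $Q=\{(N,k,K)\in\mathbb N^3\mid1\le k\le N<K\}$, partially ordered by
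$$(N,k,K)\le(N',k',K')\iff(N=N',\ k\le k',\ K\le K')\ \text{ or }\ K\le N' .$$
Here $N$ is the current *resolution*, and $k$ acts as a ranking supermartingale at that resolution. The number $K$ announces a bound on the next resolution. The rule will make it very unlikely that an announcement is raised and the raised value is then used.

For $a=(N,k,K)$ and $a'=(N',k',K')$ put
$$u_a(a')=\begin{cases}0&(K'\le N)\\k'&(N'=N,\ K'\le K)\\N&(\text{otherwise}),\end{cases}\qquad v_a(a')=\begin{cases}0&(K'\le K)\\k'/N'&(N'\le K<K')\\1&(K<N'),\end{cases}$$
and put $u_a(\checkmark)=v_a(\checkmark)=0$.

Both functions are monotone in $a'$. Lowering $a'$ never increases $K'$, so it preserves the first case. In the middle case, lowering either keeps $N'$ without increasing $k'$ or leads to the first case. The last case has the largest possible value.

**Definition IV.1 (the rule $\rhd_Q$).** Let $\varepsilon(N)=2^{-N}N^{-N^2-2}$. For $a=(N,k,K)$ consider the conditions
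$$\mu(u_a)\le k-1\qquad\text{and}\qquad\mu(v_a)\le\varepsilon(N).\tag{4}$$
We put $\hat a\rhd_Q\mu$ if (4) holds for some $a\le\hat a$.

This is a ranking rule because $u_a$ and $v_a$ are monotone.

**Proposition IV.2 (soundness).** *The rule $\rhd_Q$ is sound.*

*Proof.* Take a ranking function for a PTS, and replace each of its values by a witness $a$ from Def. IV.1. This only lowers the values of successors, so (4) now holds at every certified state with $a$ equal to the value of that state.

Consider the run from a certified state. Let $T\le\infty$ be its termination time, and let $a_t=(N_t,k_t,K_t)$ be its value at time $t<T$.

*Step 1: visits to one resolution.* By (4) and Markov's inequality, the event $u_{a_t}(a_{t+1})<k_t$ has conditional probability at least $1/k_t\ge1/N_t$. On this event the run terminates or $(N_t,k_t)$ decreases lexicographically. There are at most $N^2$ such pairs with first component at most $N$. So from any time with $N_t=N$, the run terminates within $N^2$ steps with probability at least $N^{-N^2}$.

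Let $V_N$ be the number of times $t<T$ with $N_t=N$. It follows that $\Pr(V_N>jN^2)\le(1-N^{-N^2})^j$. Therefore
$$\mathbb E[V_N]\le N^{N^2+2}\qquad\text{and}\qquad\mathbb E\Bigl[\sum_{t<T}\varepsilon(N_t)\Bigr]\le\sum_{N\ge1}2^{-N}=1.\tag{5}$$

*Step 2: the resolution stays bounded.* Define bounds $B_t\ge N_t$ by $B_0=K_0$ and
$$B_{t+1}=\begin{cases}B_t&(N_{t+1}\le B_t)\\\max(K_t,N_{t+1})&(N_{t+1}>B_t).\end{cases}$$
Let $I_t\in\{0,1\}$ indicate the second case. Let $Z_t=k_t/N_t$ if $K_t>B_t$, and $Z_t=0$ otherwise. Put $I_t=Z_{t+1}=0$ when $t+1\ge T$. We claim that for $t<T$,
$$Z_{t+1}+I_t\;\le\;\mathbf 1[K_t>B_t]\,\frac{u_{a_t}(a_{t+1})}{N_t}+2\,v_{a_t}(a_{t+1}).\tag{6}$$

Drop the index $t$, and use primes for time $t+1$. If the run terminates, the left side is $0$. If $N'>K$, then $v=1$ and the left side is at most $2$. Otherwise $N'\le K$, and there are three cases.

- *$K\le B$.* Then $I=0$ and $B'=B$. If $K'\le K$ then $Z'=0$, and otherwise $Z'\le k'/N'=v$.
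- *$K>B$ and $K'>K$.* Then $I\le1=u/N$ and $Z'\le k'/N'=v$.
- *$K>B$ and $K'\le K$.* If $K'\le N$, then $I=Z'=0$ because $N\le B$. If $N'=N$, then $I=0$ and $Z'\le k'/N=u/N$. In the remaining situation $u=N$, and $Z'+I\le1$ because $I=1$ gives $B'\ge K\ge K'$ and so $Z'=0$.

This proves (6). By (4), the conditional expectation of $Z_{t+1}+I_t$ is at most $Z_t+2\varepsilon(N_t)$ on the event $t<T$. Summing over $t$, and using $Z_0=0$ and (5), we obtain $\mathbb E[\sum_tI_t]\le2$.

So $B_t$ almost surely changes only finitely often, and $N_t$ is bounded. Every $V_N$ is almost surely finite by (5). Hence $T=\sum_NV_N$ is almost surely finite. ∎

**Proposition IV.3 (completeness for MDPs).** *Consider an MDP with a countable state set $Y$ in which every state is AST. There is $h:\mathbb N\to\mathbb N$ with $h(N)>N$ and the following property. For every sequence $(N_m)$ with $N_0\ge1$ and $N_{m+1}\ge h(N_m)$, there is a $\rhd_Q$-ranking function on $Y$ all of whose values have the form $(N_m,k,N_{m+1})$.*

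*Proof.* Enumerate $Y$, and let $Y_N$ consist of its first $N$ states. By the Knaster–Tarski theorem there is $k_N:Y\to\{1,\dots,N+1\}$, extended by $k_N(\checkmark)=0$, such that
$$k_N(y)=\begin{cases}\min\bigl(N+1,\;1+\lceil\max_{\tau\in A(y)}\tau(k_N)\rceil\bigr)&(y\in Y_N)\\N+1&(y\notin Y_N).\end{cases}$$
In particular,
$$k_N(y)\le N\quad\Longrightarrow\quad y\in Y_N\ \text{ and }\ \tau(k_N)\le k_N(y)-1\text{ for all }\tau\in A(y).\tag{7}$$

Let $s=\limsup_Nk_N/N$. It takes values in $[0,1]$ and vanishes at $\checkmark$. For $y\in Y_N$ we have $k_N(y)\le2+\max_\tau\tau(k_N)$. Since $A(y)$ is finite and $k_N/N\le2$, the reverse Fatou lemma gives $s(y)\le\max_{\tau\in A(y)}\tau(s)$.

Let min always pick a maximizing $\tau$. Then $s(y)$ is at most the probability of surviving $t$ steps from $y$, for every $t$. As $y$ is AST, $s(y)=0$.

Since $Y_N$ is finite, we can choose $h(N)>N$ such that
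$$k_K(y)\le\varepsilon(N)\,K\qquad\text{for all }y\in Y_N\text{ and }K\ge h(N).\tag{8}$$
Given $(N_m)$, define the *level* of $y$ as the least $m$ with $k_{N_m}(y)\le N_m$. It exists because $s(y)=0$. For $y$ of level $m$, put
$$b(y)=\bigl(N_m,\;k_{N_m}(y),\;N_{m+1}\bigr).$$

Write $a=b(y)=(N,k,K)$. For any state $y'$, the definitions give:

| level of $y'$ | $u_a(b(y'))$ | $v_a(b(y'))$ |
|---|---|---|
| below $m$ | $0$ | $0$ |
| $m$ | $k_N(y')$ | $0$ |
| $m+1$ | $N$ | $k_K(y')/K$ |
| above $m+1$ | $N$ | $1$ |

Above level $m$ we have $k_N=N+1$, and above level $m+1$ we have $k_K=K+1$. Hence $u_a\circ b\le k_N$ and $v_a\circ b\le k_K/K$.

Let $\tau\in A(y)$. By (7), $y\in Y_N$ and $\tau(u_a\circ b)\le k-1$. By (8), $k_K(y)\le\varepsilon(N)K\le K$. So (7) also applies to $K$, and gives $\tau(v_a\circ b)\le k_K(y)/K\le\varepsilon(N)$. This is (4). ∎

### B. An Ordinal-Valued Rule

If the sequence of resolutions is fixed in advance, the announcement $K$ is redundant and the values form a chain. We need enough such sequences to outgrow every $h$, and this is where $\mathfrak d$ enters.

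Fix a dominating family $(f_\xi)_{\xi<\mathfrak d}$ with $f_\xi(n)>n$ for all $n$. Put $N^\xi_0=1$ and $N^\xi_{m+1}=f_\xi(N^\xi_m)$. The set
$$Q_\xi=\{(N^\xi_m,k,N^\xi_{m+1})\mid m\in\mathbb N,\ 1\le k\le N^\xi_m\}$$
is a chain of type $\omega$ in $Q$. Hence the ordered sum $W=\sum_{\xi<\mathfrak d}Q_\xi$ has type $\omega\cdot\mathfrak d=\mathfrak d$.

Put $(\xi,a)\rhd_W\mu$ if $\mu$ gives no mass to the summands above $\xi$ and $a\rhd_Q\mu^\xi$. Here $\mu^\xi$ is obtained from $\mu$ by moving the mass of the summands below $\xi$ to $\checkmark$.

**Theorem IV.4.** *Both $\rhd_W$ and $\rhd_Q$ are sound ranking rules that are complete for all games.*

*Proof.* *Monotonicity of $\rhd_W$.* The functions $u$ and $v$ remain monotone when extended by $0$ on lower summands and by their largest value on higher ones. This gives monotonicity in $\mu$. Raising the source within its summand is allowed by $\rhd_Q$. Raising it to a higher summand replaces $\mu^\xi$ by $\delta_\checkmark$, which always satisfies (4).

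*Soundness of $\rhd_W$.* By Prop. IV.2, a run starting in summand $\xi$ almost surely terminates or enters a lower summand. Induction on $\xi$ gives termination.

*Completeness of $\rhd_W$.* Let $x$ be AST, with a winning strategy $\alpha$ for max. Let $Y$ be the set of unterminated finite histories from $x$ that follow $\alpha$ and use only transitions of positive probability. It is countable, and it carries an MDP. Every $y\in Y$ is AST in this MDP: otherwise min could steer to $y$ with positive probability and then defeat $\alpha$.

Take $h$ from Prop. IV.3, and choose $\xi$ such that $f_\xi\ge h$ at all but finitely many arguments. A tail of $(N^\xi_m)_m$ satisfies the hypothesis of that proposition. We obtain a $\rhd_W$-ranking function $b:Y\to W$.

For each state $z$ of the game that ends some history in $Y$, let $\bar b(z)$ be the least value of $b$ on such histories. Let $A(z)$ be the choice of $\alpha$ at a history attaining this value. Passing from $b$ to $\bar b$ only lowers the values of successors. So $\bar b$ is a ranking function for the game, and it certifies $x$.

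*Completeness of $\rhd_Q$.* The choices $A(z)$ define an MDP on the countable domain of $\bar b$. All its states are AST by Lem. III.3. Prop. IV.3 gives a $\rhd_Q$-ranking function for this MDP, which is also one for the game. ∎

Since $W$ is well-ordered, its rule has Floyd's form $b(x)\ge r(b_*\tau)$. Here $r(\mu)$ is the least ordinal related to $\mu$, or $\mathfrak d$ if there is none.

### C. Sufficiency

A map $\iota$ between posets is *order-reflecting* if $\iota(a)\le\iota(a')$ implies $a\le a'$. The following lemma is proved in Appendix C.

**Lemma IV.5 (transfer).** *Let $\iota:P_0\to P$ be order-reflecting. If $P_0$ carries a sound ranking rule that is complete for all games, then so does $P$.*

*Proof (Thm. III.5, (c)⇒(b)).* By Thm. IV.4 and Lem. IV.5, it suffices to give an order-reflecting map from $W$ or $Q$ into each of the three orders. For $\mathfrak d$, use the isomorphism with $W$. For an infinite antichain, use any injection from $Q$.

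For $\mathfrak R$, number the pairs $(N,k)$ with $1\le k\le N$ in lexicographic order, writing $\langle N,k\rangle$ for the number of a pair. Put
$$\iota(N,k,K)=\bigl(\langle N,k\rangle,\langle K,1\rangle\bigr).$$
This lies in $\mathfrak R$ because $N<K$. Suppose $\iota(N,k,K)\le\iota(N',k',K')$. One possibility is that $(N,k)=(N',k')$ and $K\le K'$. The other is that $\langle K,1\rangle<\langle N',k'\rangle$, which gives $K\le N'$. In both cases $(N,k,K)\le(N',k',K')$ in $Q$. ∎

**Remark IV.6 (countably many systems).** Take countably many countable PTSs, restricted to their AST states. A single function $f$ eventually exceeds all the functions $h$ that Prop. IV.3 gives for them. Restricting $\rhd_Q$ to the chain determined by $f$ yields a sound rule on $\omega$ that is complete for these systems. So the lower bound of §III needs an uncountable class of systems.

## V. Settings that Force an Infinite Antichain

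Under several stronger demands, neither $\mathfrak R$ nor any total order is enough.

One of them concerns nested fixed points. Consider Markov chains whose states have priorities in $\{1,2,3\}$. A *parity rule* on $P$ consists of three ranking rules, and a ranking function must satisfy the $i$-th rule at states of priority $i$. Soundness and completeness now refer to the property that, almost surely, the largest priority seen infinitely often is even.

**Theorem V.1.** *The value domain contains an infinite antichain in each of the following cases.*

1. *It is a ranking domain that, for every $p\in(0,1)$, certifies the geometric loop $\tau(x)=p\,\delta_\checkmark+(1-p)\,\delta_x$.*
2. *It is a sound pre-domain, and every finite PTS has a ranking arrow $b$ for which $q\circ b$ is the exact termination probability.*
3. *It carries a sound ranking rule that is complete for games in which the sets $A$ may be countably infinite.*
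4. *It carries a sound parity rule that is complete for countable Markov chains.*

The proof is in Appendix D.

Items 1 and 2 explain the trade-off observed in [1]. No totally ordered domain has either property, whatever algebra is placed on it. Item 4 shows that monotone progress measures complete for almost-sure parity can be neither totally ordered nor well-quasi-ordered.

Items 3 and 4 are order-theoretic counterparts of infinite-memory results in [18] and [19], respectively. The chain used for item 4 is modeled on an MDP of [19].

## VI. Conclusions and Future Work

We have classified the posets that carry a sound, complete and monotone one-step rule for almost-sure termination of discrete systems. They are those containing an infinite antichain, Rado's order, or $\mathfrak d$. In particular, a single ordinal-valued ranking function suffices under finite demonic branching, but a real-valued one does not.

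Our rules were built to settle existence, and their constants are unsuited to automated synthesis. It remains to find convenient rules on the same orders. We have also not classified the domains for almost-sure persistence, and Thm. V.1 gives only necessary conditions. Systems with continuous distributions add a further constraint, since their ranking functions must be measurable.

## Appendix

### A. Proof of Prop. III.4

Let $P=\{a\in R\mid q(a)=1\}$, ordered by $\sqsupseteq$. The map $a\mapsto r(\delta_a,1)$ is monotone by Cond. 2 of Def. II.2. Let $t$ be its greatest post-fixed point. Put $a\rhd\mu$ if $a\sqsubseteq r(\mu^t,0)$, where $\mu^t$ replaces $\checkmark$ by $t$.

Monotonicity in $a$ is clear. If $\mu'\preceq\mu$, then by Thm. II.4.4 both are images of one distribution under pointwise comparable maps. Cond. 2 then gives $r(\mu^t,0)\sqsubseteq r(\mu'^{\,t},0)$. So $\rhd$ is a ranking rule.

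A ranking function on $I$, extended by $\checkmark\mapsto t$, is a ranking arrow for the subsystem on $I_\checkmark$. Hence the rule is sound.

Conversely, let $b$ be a ranking arrow. By Cond. 1, $q(b(x))\le\tau(x)(q\circ b)$ for $x\in X$. So every successor of a state in $I=\{x\in X\mid q(b(x))=1\}$ lies in $I_\checkmark$. Moreover $b(\checkmark)\sqsubseteq t$. By Cond. 2, the restriction of $b$ to $I$ is a ranking function. This gives completeness. ∎

### B. Proof of Lem. III.8

Assume $P$ has no infinite antichain. Let $x_{i,0}\le x_{i,1}\le\cdots$ generate $G_i$. Color each quadruple $i<n<j<m$ according to whether $x_{i,n}$ is at most, strictly above, or incomparable to $x_{j,m}$. Let $H$ be an infinite homogeneous set.

The third color would give an infinite antichain. The second would make $x_{i,n}$ an upper bound of $G_j$. So $H$ has the first color. After restricting to $H$ and renumbering, we obtain:

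(∗) Every element of every $G_i$ lies in all but finitely many $G_j$.

By Ramsey's theorem we may assume that $G_j\subseteq G_i$ holds either for all $i<j$ or for none. In the first case (∗) gives $G_0\subseteq G_1$, contrary to the hypothesis. So the ideals are pairwise incomparable. By (∗) again, none of them has a greatest element.

We now choose indices $r_0<r_1<\cdots$ and elements $y_{i,n}\in G_{r_i}$ for $i<n$, by recursion on $n$. At stage $n$, use (∗) to choose $r_n$ such that $G_{r_n}$ contains all elements chosen so far. Then, for each $i<n$, choose $y_{i,n}\in G_{r_i}$ that is

- strictly above every $y_{i,n'}$ with $i<n'<n$;
- above every $y_{i',n'}$ with $n'<i$; and
- outside $G_{r_j}$ for every $j\le n$ with $j\ne i$.

This is possible because $G_{r_i}$ is directed, has no greatest element, contains the finitely many elements named in the first two items, and is included in no other $G_{r_j}$.

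Each row $(y_{i,n})_n$ is strictly increasing. Let $i\neq j$. If $n<j$, then $y_{i,n}\le y_{j,m}$ by the second item. If $j\le n$, then $y_{i,n}\notin G_{r_j}$, so $y_{i,n}\not\le y_{j,m}$. Thus $(i,n)\mapsto y_{i,n}$ embeds $\mathfrak R$ in $P$. ∎

### C. Proof of Lem. IV.5

Let $\rhd_0$ be the rule on $P_0$. Put $a\rhd\mu$ if there are $a_0\rhd_0\mu_0$ with $\iota(a_0)\le a$ and $\mu\preceq\iota_*\mu_0$. This is a ranking rule. It is complete, because composition with $\iota$ preserves ranking functions.

For soundness, let $b$ be a $\rhd$-ranking function for a PTS. Choose witnesses $b_0(x)\rhd_0\mu_x$ at each certified state, so that $\iota\circ b_0\le b$. Let $U$ be an up-set of $(P_0)_\checkmark$, and let $\hat U$ be the upward closure of $\iota(U)$. Since $\iota$ is order-reflecting, $\iota^{-1}(\hat U)=U$. Hence
$$\bigl((b_0)_*\tau(x)\bigr)(U)\;\le\;\bigl(b_*\tau(x)\bigr)(\hat U)\;\le\;(\iota_*\mu_x)(\hat U)\;=\;\mu_x(U).$$
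So $(b_0)_*\tau(x)\preceq\mu_x$. Therefore $b_0$ is a $\rhd_0$-ranking function with the same domain as $b$, and all certified states are AST. ∎

### D. Proof of Thm. V.1

*Items 1 and 2.* Put $t_k=1-2^{-k-1}$ and $p_k=2^{-k-3}$ for $k\in\mathbb N$. In both cases we first find a finite PTS with a state $x_k$ whose self-loop has probability $1-p_k$, and a ranking arrow $b_k$, such that $a_k=b_k(x_k)$ satisfies
$$t_k\le q(a_k)<t_k+p_k.\tag{9}$$

For item 2, let $x_k$ terminate with probability $p_kt_k$ and move to a non-terminating sink with probability $p_k(1-t_k)$. Its termination probability is $t_k$, so the hypothesis gives $b_k$.

For item 1, take the geometric loop with $p=p_k$, and iterate $\Phi_c$ transfinitely from the least element. Every iterate is a ranking arrow. The limit is the unique fixed point, so by Knaster–Tarski it lies above every ranking arrow and therefore certifies $x_k$.

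Along the iteration, the $q$-value at $x_k$ thus rises from $0$ to $1$. It increases by at most $p_k$ at successor stages (Cond. 1) and is continuous at limits (Cond. 3). The first iterate whose $q$-value is at least $t_k$ satisfies (9).

By (9), the sequence $q(a_k)$ is strictly increasing and at least $\frac12$. Suppose $R$ has no infinite antichain. Ramsey's theorem and monotonicity of $q$ give $k_0<k_1<\cdots$ with $a_{k_0}\sqsubseteq a_{k_1}\sqsubseteq\cdots$.

Take the disjoint union of the corresponding coalgebras, and redirect the self-loop of each $x_{k_i}$ to $x_{k_{i+1}}$. By Cond. 2, the union of the $b_{k_i}$ is still a ranking arrow. It gives the lower bound $\frac12$ at $x_{k_0}$, where the true probability is at most $\sum_kp_k=\frac14$. This contradicts soundness.

*Item 3.* Take an MDP with a state $x$ at which min picks any $m\ge1$. The chosen distribution is the first toss of a block of order $m$, and the block returns to $x$ if it does not terminate. The state $x$ is AST, so there is a value $a=b(x)$ with $a\Rightarrow_ma$ for every $m$.

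By Lem. III.7, $\theta=\varphi_{\{a\}}({\downarrow}a)$ is positive. It is at most $1$, the weight of a block. The paths $a\Rightarrow_ma$ satisfy the hypotheses of Lem. III.9 with principal ideals, which gives an infinite antichain.

*Item 4.* Consider a chain that runs through rounds $n=1,2,\dots$. Round $n$ visits states $x_{n,0},\dots,x_{n,n}$ of priority 1 in order. It then visits a state of priority 3 with probability $2^{-n}$, and a state of priority 2 otherwise, before moving to $x_{n+1,0}$. By the Borel–Cantelli lemma the parity condition holds almost surely. So there is a ranking function $b$ defined on all states.

Color each quadruple $i<n<j<m$ according to whether $b(x_{n,i})$ is at most, strictly above, or incomparable to $b(x_{m,j})$. Let $h_0<h_1<\cdots$ be homogeneous. Redirecting an edge to a state of smaller or equal value preserves the ranking condition.

With the first color, redirect the edge entering $x_{h_3,h_2}$ to $x_{h_1,h_0}$. This creates a finite recurrent class containing a state of priority 3, which contradicts soundness.

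With the second color, redirect the edge entering $x_{h_{3k+2},h_{3k+1}}$ to $x_{h_{3k+5},h_{3k+3}}$, for every $k$. The run from $x_{h_2,h_0}$ then sees only priority 1, which again contradicts soundness.

So the third color holds, and the values $b(x_{h_{2k+1},h_{2k}})$ form an infinite antichain. ∎
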